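\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Independent centres]{Leray-Schauder Mappings with Independent Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zappala's theorem that Leray-Schauder mappings into spans of neural networks yield universal approximators of continuous operators. The proof uses one finite cover and the convexity of balls. It shows that, for an infinite dimensional input space, the map between the two spans can be linear. The version in which the weights are computed from point samples follows without quadrature estimates.
\end{abstract}

\maketitle

\section{Introduction}

A model for operator learning must describe a map $T$ between function spaces by finitely many numbers. A common design encodes the input as a vector, applies a neural network, and decodes the result. The first question about such a design is whether it approximates every continuous $T$ on every compact set $\mathbb K$. Results of this type go back to Chen and Chen \cite{chen}, whose work underlies DeepONet \cite{DeepOnet}. In the model of Zappala \cite{Z}, the encoder is a Leray-Schauder mapping
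\[
P(x)=\sum_i\lambda_i(x)g_i,
\]
whose centres $g_i$ are neural networks, and the output is a linear combination of further networks $h_i$. The main theorem of that article, \cite[Theorem~2.2]{Z}, says that this model is universal.

The proof in \cite{Z}, together with the parts it takes from \cite[Theorems~2.1 and~2.2]{Zproj}, has four stages. First, $T$ is replaced by a map that is uniformly continuous near $\mathbb K$. Second, a Leray-Schauder mapping is built, its centres are moved to networks, and the change in the normalized weights is estimated. Third, another Leray-Schauder mapping is built in the target space. Fourth, the nonlinear map induced between the two spans is approximated by a network.

Later proofs of related statements also proceed by successive approximations. The extension to topological vector spaces in \cite{Ztvs} uses three covers in its Theorem~3.1 and two in its Theorem~4.2, along with Kat\v etov's extension theorem. Oliveira and Pestov \cite[Theorem~3.1]{OP} obtain a linear encoder by means of the Banach-Mazur, Kat\v etov and Hahn-Banach theorems. The quantitative bounds of Liu and Shen \cite{LiuShen} add an input error, an output error and a network error. In these arguments the finite dimensional map in the middle is nonlinear.

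Our starting point is that $P$ already contains all the nonlinearity that is needed. In an infinite dimensional space the centres can be chosen linearly independent. The assignment $g_i\mapsto h_i$ then extends to a linear map $G$, whatever the $h_i$ are, and
\[
GP(x)=\sum_i\lambda_i(x)h_i .
\]
If $h_i$ is close to the values of $T$ near $g_i$, this is an average of points close to $T(x)$, and so it is close to $T(x)$. The first and third stages disappear, as do the estimates of the second. In the fourth, the map to be realized by a network is a matrix. A finite dimensional input space requires a different formula for $G$, but the same cover and the same networks.

The ingredients are classical. Approximation by such averages goes back to Leray and Schauder \cite{LS}. It serves as a preliminary step in \cite{Zproj,Ztvs} and in \cite{OP}, where its use is credited to W.~Johnson. Putting the centres in general position is the familiar device for realizing the nerve of a cover in dimension theory \cite[Chapter~V]{HW}. The contribution here is the observation that, with this device, the preliminary average is already a model of the required form.

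Section~\ref{sec:theory} contains the proof, and then derives the two results of \cite{Z} on sampled inputs. Section~\ref{sec:algo} records the construction as an explicit procedure. Since the model itself is unchanged, we report no experiments.

\section{Theoretical Construction}\label{sec:theory}

We fix a continuous activation function that is not a polynomial. A \emph{network} is a feed forward network with this activation and one hidden layer. The only approximation result that we quote is the classical finite dimensional one, which is also used in \cite{Z}.

\begin{theorem}[\cite{LLPS}; {\cite[Theorem~3.1]{Pink}}]\label{thm:UA}
For every compact $K\subset\mathbb R^N$, the restrictions to $K$ of networks $\mathbb R^N\to\mathbb R^M$ are dense in $C(K,\mathbb R^M)$ for the uniform norm.
\end{theorem}

The references treat scalar functions defined on $\mathbb R^N$; the form above follows by applying Tietze's theorem to each coordinate. Any other class of continuous maps with this density property, such as a class of deep networks, can be used throughout.

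By a \emph{function space} we mean either $C(K,\mathbb R^M)$, with $K\subset\mathbb R^N$ compact, or $L^p([a,b]^d)$, with $1\le p<\infty$ and normalized Lebesgue measure. Networks are dense in both, since continuous functions are dense in $L^p$. Compact sets are assumed nonempty, and $B(x,r)$ denotes an open ball.

Given centres $g_1,\dots,g_n$ in a normed space and a radius $r>0$, put
\begin{equation}\label{eq:weights}
\mu_i^r(x)=\max\{0,\,r-\|x-g_i\|\},\qquad
\lambda_i^r(x)=\frac{\mu_i^r(x)}{\sum_{j=1}^n\mu_j^r(x)} .
\end{equation}
The weights $\lambda_i^r$ are defined and continuous on $\bigcup_jB(g_j,r)$. They are nonnegative, they sum to $1$, and $\lambda_i^r(x)>0$ only if $\|x-g_i\|<r$. The \emph{Leray-Schauder mapping} with these centres and radius $\delta$ is
\[
P(x)=\sum_{i=1}^n\lambda_i^\delta(x)g_i .
\]

For $X=C(K_1,\mathbb R^{M_1})$ and $Y=C(K_2,\mathbb R^{M_2})$, the next statement contains \cite[Theorem~2.2]{Z}. Our $P,\phi,\psi,f$ are denoted there by $\tilde P_n,\phi_n,\phi_m,f_{n,m}$.

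\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be function spaces, $\mathbb K\subset X$ a compact set, $T:\mathbb K\to Y$ a continuous map, and $\epsilon>0$. There are networks $g_1,\dots,g_n\in X$ and $h_1,\dots,h_n\in Y$, a Leray-Schauder mapping $P$ with centres $g_i$ that is defined on $\mathbb K$, and a network $f$, such that
\begin{equation}\label{eq:main}
\|T(x)-\psi^{-1}f\phi P(x)\|<\epsilon\qquad\text{for all }x\in\mathbb K .
\end{equation}
Here $\phi$ and $\psi$ are linear isomorphisms of $E=\operatorname{span}\{g_i\}$ and $H=\operatorname{span}\{h_i\}$ onto Euclidean spaces. If $\dim X=\infty$, then \eqref{eq:main} also holds with a matrix in place of $f$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ such that $\|T(x)-T(x')\|<\epsilon/2$ whenever $x,x'\in\mathbb K$ and $\|x-x'\|<4\delta$. Cover $\mathbb K$ by balls $B(x_i,\delta/2)$ with $x_1,\dots,x_n\in\mathbb K$, and pick networks
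\[
g_i\in B(x_i,\delta/2),\qquad h_i\in B(T(x_i),\epsilon/2).
\]
The balls $B(g_i,\delta)$ cover $\mathbb K$, so the mapping $P$ of radius $\delta$ is defined there. By the triangle inequality, for $x\in\mathbb K$,
\begin{equation}\label{eq:near}
\|x-g_i\|<3\delta\quad\Longrightarrow\quad h_i\in B(T(x),\epsilon).
\end{equation}

If $\dim X=\infty$, pick each $g_i$ outside the span of its predecessors. This is possible because that span is closed and has empty interior, while networks are dense. Let $G:E\to H$ be the linear map with $Gg_i=h_i$. Then $GP(x)=\sum_i\lambda_i^\delta(x)h_i$, so \eqref{eq:near} and the convexity of balls give
\begin{equation}\label{eq:G}
GP(x)\in B(T(x),\epsilon)\qquad\text{for all }x\in\mathbb K .
\end{equation}
This is \eqref{eq:main} with the matrix $\psi G\phi^{-1}$ in place of $f$.

If $\dim X<\infty$, put $G(z)=\sum_i\lambda_i^{2\delta}(z)h_i$ instead. For $x\in\mathbb K$, convexity gives $P(x)\in B(x,\delta)$. Hence some centre lies in $B(P(x),2\delta)$, and every such centre lies in $B(x,3\delta)$. So $G$ is defined and continuous on $P(\mathbb K)$, and \eqref{eq:near} again gives \eqref{eq:G}.

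In both cases the maximum of $\|T(x)-GP(x)\|$ over $\mathbb K$ is less than $\epsilon$. Therefore \eqref{eq:main} holds for every $f$ that is uniformly close enough to $\psi G\phi^{-1}$ on the compact set $\phi P(\mathbb K)$. Theorem~\ref{thm:UA} provides such a network.
\end{proof}

\begin{remark}
If $X$ and $Y$ are both infinite dimensional, we can choose the $h_i$ independent as well, and let $\phi$ and $\psi$ be the coordinates in the bases $\{g_i\}$ and $\{h_i\}$. The matrix is then the identity of $\mathbb R^n$. Since $\phi P(x)$ has nonnegative entries, the one layer network $f(u)=\operatorname{ReLU}(u)$ realizes it exactly. For this activation, even the last paragraph of the proof is then unnecessary.
\end{remark}

\begin{remark}
In the setting of \cite[Theorem~2.2]{Z}, the case $\dim X<\infty$ occurs only when $K_1$ is a finite set. A matrix does not suffice there. For $X=\mathbb R$ it would confine the output to a line, and no line comes arbitrarily close to all the values of $T(x)=(x,x^2)$ on $[-1,1]$. On the other hand, the second formula for $G$ works in every dimension. A reader who wants only the statement of \cite{Z} can use it throughout and skip the distinction between cases.
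\end{remark}

In \cite[Theorems~2.7 and~2.9]{Z} the input space is $X=L^p([a,b]^d)$, and the functions $\mu_i^\delta$ are replaced by networks that see finitely many values of the input. We now deduce these results. Let $\mathcal B$ be any uniformly bounded and equicontinuous set of functions on $[a,b]^d$, regarded as a subset of $X$. The balls $\bar B_\rho$ of $C^{\kappa+1,\alpha}([a,b]^d)$ considered in \cite{Z} are examples, since their elements have uniformly bounded values and first derivatives.

Divide $[a,b]^d$ into $k^d$ equal cubes. Let $S_kx\in\mathbb R^{k^d}$ list the values of a continuous function $x$ at their midpoints, and let $R_ku\in X$ be the step function whose values on the cubes are the entries of $u\in\mathbb R^{k^d}$. Reconstructing the input from samples is a standard step, used already in \cite{chen}. Here it takes the place of the quadrature bounds in \cite[Lemma~2.4]{Z}.

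\begin{lemma}\label{lem:samples}
Let $P$ be a Leray-Schauder mapping with centres $g_1,\dots,g_n$ and radius $\delta$, defined on a compact set $\mathbb K\subset L^p([a,b]^d)$. There are networks $F_k^i:\mathbb R^{k^d}\to\mathbb R$, positive on $S_k(\mathcal B)$, such that
\[
\hat P_k(x)=\frac{\sum_{i=1}^nF_k^i(S_kx)\,g_i}{\sum_{j=1}^nF_k^j(S_kx)}
\]
converges to $P(x)$ uniformly on $\mathbb K\cap\mathcal B$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The set $S_k(\mathcal B)$ is bounded. Theorem~\ref{thm:UA}, applied to the continuous function $\mu_i^\delta\circ R_k+\frac1{2k}$, therefore gives a network with $0<F_k^i-\mu_i^\delta\circ R_k<\frac1k$ on $S_k(\mathcal B)$. Since $\mu_i^\delta$ is $1$-Lipschitz,
\[
|F_k^i(S_kx)-\mu_i^\delta(x)|<\tfrac1k+\|R_kS_kx-x\|_p\qquad\text{for }x\in\mathcal B .
\]
By equicontinuity, the right side tends to $0$ uniformly on $\mathcal B$. The $\mu_i^\delta$ are bounded and their sum has a positive minimum on $\mathbb K$, so the quotients converge uniformly on $\mathbb K\cap\mathcal B$.
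\end{proof}

\begin{theorem}\label{thm:samples}
In Theorem~\ref{thm:main}, let $X=L^p([a,b]^d)$, and keep the resulting $g_i,h_i,P,\phi,\psi,f$. For every $\mathcal B$ as above and all sufficiently large $k$, the maps $\hat P_k$ of Lemma~\ref{lem:samples} satisfy
\[
\|T(x)-\psi^{-1}f\phi\hat P_k(x)\|<\epsilon\qquad\text{for all }x\in\mathbb K\cap\mathcal B .
\]
\end{theorem}

\begin{proof}
Both $P$ and $\hat P_k$ take values in the convex hull of the $g_i$. This set is compact, so $\psi^{-1}f\phi$ is uniformly continuous on it. By Lemma~\ref{lem:samples}, $\psi^{-1}f\phi\hat P_k\to\psi^{-1}f\phi P$ uniformly on $\mathbb K\cap\mathcal B$. The claim follows because the left side of \eqref{eq:main} has a maximum less than $\epsilon$ on $\mathbb K$.
\end{proof}

\begin{remark}
Take $\mathcal B=\bar B_\rho$, for any prescribed $\rho>0$. The choice $d=1$, $Y=X$ gives \cite[Theorem~2.7]{Z}. Arbitrary $d$, with $Y$ an $L^q$ space on a cube, gives \cite[Theorem~2.9]{Z}. The smoothness of the activation and the condition $p\ge\kappa+\alpha$ assumed there are not needed.
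\end{remark}

\section{Algorithm}\label{sec:algo}

The implementation described in \cite[Section~3]{Z} passes the vector of normalized weights directly to $f$, and uses the entries of the result as coefficients of the $h_i$. With the weights \eqref{eq:weights} and $f$ equal to the identity, its output is $\sum_i\lambda_i^\delta(x)h_i$. In this form the model is universal by \eqref{eq:near} and convexity alone, with no condition on independence or dimension. Algorithm~\ref{algo} lists the steps.

\begin{algorithm}[ht]
\caption{Construction of an approximating model.}\label{algo}
\begin{algorithmic}[1]
\Require{$\mathbb K$, $T$, $\epsilon$, and $\delta$ as in the proof of Theorem~\ref{thm:main}}
\Ensure{A model with error less than $\epsilon$ on $\mathbb K$}
\State{Choose $x_1,\dots,x_n\in\mathbb K$ such that the balls $B(x_i,\delta/2)$ cover $\mathbb K$}
\State{Fit a network $g_i$ to $x_i$ with error less than $\delta/2$}
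\State{Fit a network $h_i$ to $T(x_i)$ with error less than $\epsilon/2$}
\State{Return the map $x\mapsto\sum_i\lambda_i^\delta(x)h_i$}
\end{algorithmic}
\end{algorithm}

The operator is evaluated only at the $n$ points $x_i$, and each network is fitted to a single function. If $T$ is $L$-Lipschitz with $L>0$, one can take $\delta=\epsilon/(8L)$. Then $n$ can be the least number of balls of radius $\epsilon/(16L)$, centred in $\mathbb K$, that cover $\mathbb K$. This number may be very large, and a trained nonlinear $f$, as in \cite{Z}, may well reach the same accuracy with smaller bases.

\end{document}
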